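# Model-Free Control of a Single Transient in Well-Damped Networks with a Cost Ratio Independent of Network Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether a controller can learn an unknown network in time to damp the same disturbance that it learns from. The network is a discrete-time linear system with $m$ inputs, $\|A\|\le1$ and $\|B\|\le1$. It is disturbed once, its state is measured, and there are no earlier data and no resets. For a state weight of bounded condition number, we compare the total cost, exploration included, with the optimal linear quadratic regulator (LQR) cost $J^*$. The ratio is governed by $m$ and by a resonance peak $q$, which is at most 2 for undirected diffusive networks.

With exact measurements and a fast-sampling condition, the ratio $O(mq)$ is attained whatever the number of nodes and the slowest time constant. For undirected diffusive networks and a unit disturbance, the cost is then $J^*+O(m\sqrt{J^*\log(eJ^*)})$. With relative measurement errors polynomially small in $mq$, a known bound $q$, and no sampling condition, the ratio $O(mq^3\log^2(2mq))$ is attained.

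Conversely, every controller has worst-case ratio $\Omega(mq)$. Under fast sampling, this holds for $q\le4m$, and $\Omega(q)$ holds always. An excess cost of order $\sqrt{J^*}$ is also unavoidable.

## I. Introduction

Learning an LQR from data is an old goal of adaptive control, and reinforcement learning methods such as off-policy iteration [2] reach it without a model. In a large network this goal has a deadline. A fault starts a transient, the transient supplies the data, and a controller learned after the transient has died out is of no use for that fault.

Sadamoto, Chakrabortty and Imura [1] addressed this problem by compressing the state onto its dominant controllable subspace before learning. In their power system example, compression moves the switch-on time of the controller from 158.4 s to 24.1 s. Their guarantees concern the learned gain, and do not bound the cost that accumulates during learning. This leaves open the question behind their experiment: can the whole cost of a transient be kept comparable to the model-based optimum, however large and slow the network is?

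Earlier results do not answer this question. Data-driven stabilization needs a number of samples set by the intrinsic order of the system [3]. Under persistent noise, the optimal LQR regret grows with the state dimension [4]. Dimension-free regret bounds exist [5], but they grow with the norm of the Riccati solution, which is unbounded for slow networks with few actuators. For unstable systems, the cost of learning can be exponential in the dimension [6]. Cost ratios have been studied for limited model information [7] and for unknown disturbances acting on a known model [8].

In this paper we show that the answer depends on how strongly the network resonates. In a well-damped network, an input applied too late can still do its job at a moderate extra cost. A controller can therefore work out what it should have done and apply the missing input afterwards. Under Assumptions 1–3 below, we prove the following.

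1. With exact measurements and fast sampling, $J\le CmqJ^*$. For undirected diffusive networks and fixed $m$, the ratio tends to one as $J^*/\|x_0\|^2\to\infty$ (Theorem 1).
2. If $q$ is known, $O(\log(2mq))$ significant digits per measurement suffice for $J\le Cmq^3\log^2(2mq)J^*$, without fast sampling (Theorem 2).
3. The ratio $\Omega(mq)$ is unavoidable. Under fast sampling, the order $mq$ is optimal when $q\le4m$ or $m$ is fixed. On directed consensus networks with unrestricted $q$, no controller has a bounded ratio (Theorem 3).

To our knowledge, these are the first bounds on the total cost of model-free LQR control that are uniform in both the dimension and the decay rate. The closest earlier result is that of Miller [9], who alternates probing and control at a high sampling rate to obtain nearly optimal LQR performance. His design is tied to a compact set of plants of fixed order.

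We use several known ideas: following the hindsight optimum [10], the Ritt resolvent condition and maximal regularity [11], [12], Chebyshev acceleration [13], tuning by experiments on a stable plant [14], moment matching from data [15], and Laguerre networks [16].

Section II formulates the problem. Section III treats exact measurements, and Section IV treats measurement errors. Section V covers semi-stable networks, Section VI gives the lower bounds, and Section VII concludes.

**Notation:** For vectors and matrices, $\|\cdot\|$ is the Euclidean or induced norm. For a sequence $u=(u_t)_{t\ge0}$, we write $\|u\|^2=\sum_t\|u_t\|^2$ and $\|u\|_1=\sum_t\|u_t\|$. The operator $S$ delays a sequence by one step and inserts a zero. The $i$-th unit vector is $e_i$. The positive constants $C$ and $c$ may change between lines, and depend only on $\kappa$ in (2). We use von Neumann's inequality: if $\|M\|\le1$ and $f$ is analytic on the closed unit disc, then $\|f(M)\|\le\max_{|z|=1}|f(z)|$.

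## II. Problem Setup

### A. Network Model

Consider the sampled network
$$x_{t+1}=Ax_t+Bu_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m,\quad x_0\ne0,\tag{1}$$
with the known cost function
$$J=\sum_{t\ge0}\big(x_t^\top Qx_t+u_t^\top u_t\big),\qquad I\preceq Q\preceq\kappa I.\tag{2}$$
The input weight has been absorbed into $B$. Let $J^*$ be the infimum of $J$ over all input sequences. We suppose that $J^*<\infty$, and note that $J^*\ge\|x_0\|^2$.

**Assumption 1.** The matrices $A$ and $B$ are unknown. The input $u_t$ may depend only on measurements of $x_0,\dots,x_t$.

**Assumption 2.** $\|A\|\le1$ and $\|B\|\le1$.

**Assumption 3.** $\sup_{|z|>1}\|(z-1)(zI-A)^{-1}\|\le q$.

Assumption 2 says that the free network generates no energy and that one sample of input has a bounded effect. Assumption 3 is the Ritt condition, and we call $q\ge1$ the *resonance peak*. A mode with a small damping ratio $\zeta$ has a peak of order $1/\zeta$, whereas a mode in $[0,1]$ has a peak of at most 2, however slow it is.

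Section III also uses a fast-sampling condition.

**Assumption 4.** $\|2A-I\|\le1$.

It holds, for example, if $A$ is doubly stochastic with diagonal entries at least $1/2$. We call the network *undirected* if $A=A^\top$ and $0\preceq A\preceq I$. This includes $A=e^{-h\mathcal L}$ for every symmetric Laplacian $\mathcal L$ and every $h>0$. Undirected networks satisfy Assumptions 3 and 4 with $q=2$.

The next lemma is a quantitative form of a known property of Ritt operators [11].

**Lemma 1.** Let $\mu=\lceil11q\rceil$. Under Assumptions 2 and 3, for all $t\ge0$ and $d\ge1$,
$$\|A^t(I-A^d)\|\le\frac{\mu d}{t+1}.\tag{3}$$
Moreover, the free response $F(y)=(A^ty)_{t\ge0}$ satisfies
$$\|(S^d-I)F(y)\|^2\le5\mu d\|y\|^2.\tag{4}$$

*Proof.* For $0<\rho<1$, put $R(\theta)=(I-\rho e^{i\theta}A)^{-1}$. Assumption 3 gives $\|(I-A)R(\theta)\|\le(1+q)/\rho$. The $t$-th Fourier coefficient of $R^3$ is $\binom{t+2}2\rho^tA^t$. For unit vectors $x,y$, Parseval's identity gives
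$$\binom{t+2}2\rho^t|y^\top(I-A)A^tx|\le\frac{1+q}{2\pi\rho}\int_{-\pi}^{\pi}\|Rx\|\,\|R^*y\|\,d\theta\le\frac{1+q}{\rho(1-\rho^2)}.$$
Taking $\rho=1-1/(t+2)$ yields $\|A^t(I-A)\|\le2e(1+q)/(t+1)$, and (3) follows by telescoping. The left side of (4) is at most $\|y\|^2$ times
$$d+\sum_{t\ge0}\min\{2,\mu d/(t+1)\}^2\le5\mu d.\qquad\square$$

### B. Purpose and Approach of This Paper

We seek a controller for which $J/J^*$ is bounded in terms of $m$, $q$ and $\kappa$ alone. It repeats the following steps for horizons $2,4,8,\dots$

1. It uses small probes to measure the part of the controllable subspace that matters for the current horizon.
2. It computes the input that should have been applied from time zero.
3. It applies, late, the difference between this input and its previous estimate.

The dimension reduction thus changes with the time scale, and no full model is required.

## III. Proposed Algorithm

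### A. The Cost of Applying a Plan Late

This subsection uses Assumptions 2 and 3 only. For state-input sequences $w=(x,u)$, we use the inner product
$$\langle w,w'\rangle=\sum_t\big(x_t^\top Qx_t'+u_t^\top u_t'\big),$$
so that $J=\|w\|^2$.

Let $J_T$ be the minimum of the first $T$ terms of (2). Let $w^{(T)}$ be the minimizing trajectory, continued with zero input. Write $y_T$ for its state at time $T$, and $\bar w^{(T)}$ for its truncation to $t<T$.

For a finitely supported sequence $p$ in $\mathbb R^n$, define
$$(\mathcal Dp)_t=\big(Q^{-1}(p_t-A^\top p_{t+1}),\,-B^\top p_{t+1}\big).$$
If $\bar w$ is any trajectory of (1) truncated to $t<T$, telescoping gives
$$\langle\bar w,\mathcal Dp\rangle=x_0^\top p_0-x_T^\top p_T.\tag{5}$$
The optimality conditions say that $\bar w^{(T)}=\mathcal Dp^{(T)}$, where the costate $p_t^{(T)}$ vanishes for $t\ge T$.

**Lemma 2.** For $1\le T\le T'$,
$$\|\bar w^{(T')}-\bar w^{(T)}\|^2=J_{T'}-J_T,\qquad\|y_T\|^2\le3(J_{T+1}-J_T).\tag{6}$$
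The sequence $\bar w^{(T)}$ converges to an optimal trajectory $w^*$. Every trajectory $w$ from $x_0$ satisfies
$$J=J^*+\|w-w^*\|^2.\tag{7}$$

*Proof.* By (5), $\langle w,\bar w^{(T)}\rangle=x_0^\top p_0^{(T)}=J_T$ for every trajectory $w$ from $x_0$. This gives the first identity. Hence $\bar w^{(T)}$ is a Cauchy sequence. Its limit is a trajectory of cost $\lim_TJ_T\le J^*$, so it is optimal. If $w$ has finite cost, then $\langle w,w^*\rangle=J^*$, which gives (7). Otherwise both sides of (7) are infinite.

Finally, let $p$ equal $y_T$ at time $T$ and vanish elsewhere. By (5),
$$\|y_T\|^2=\langle\bar w^{(T+1)}-\bar w^{(T)},\mathcal Dp\rangle.$$
Since $\|\mathcal Dp\|^2\le3\|y_T\|^2$, the inequality in (6) follows. $\square$

Define the $j$-th *plan* $\pi_j$ as the average of $w^{(T)}$ over $2^j\le T<2^{j+1}$. In particular, $\pi_0$ is the uncontrolled trajectory. For $j\ge1$, put
$$\Delta_j=\pi_j-\pi_{j-1},\qquad E_j=J_{2^{j+1}}-J_{2^{j-1}}.$$
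Each $\Delta_j$ is a trajectory from the zero state, and
$$\sum_jE_j\le2J^*,\qquad E_j\le\kappa2^{j+1}\|x_0\|^2.\tag{8}$$

**Lemma 3.** For all $j,d\ge1$, we have $\|(S^d-I)\Delta_j\|^2\le Cq\,d\,2^{-j}E_j$.

*Proof.* Let $L=2^{j-1}$. Then $\Delta_j$ is the average of $w^{(T')}-w^{(T)}$ over $L\le T<2L\le T'<4L$.

Put $p=p^{(T')}-p^{(T)}$ and $g=\bar w^{(T')}-\bar w^{(T)}=\mathcal Dp$. The adjoint of $S$ advances a sequence by one step and commutes with $\mathcal D$. Therefore (5) gives
$$\|(S^d-I)g\|^2=2\langle g,\mathcal D(p-p_{\cdot+d})\rangle=2y_T^\top\big(p_T^{(T')}-p_{T+d}^{(T')}\big).\tag{9}$$

The costate obeys $p_t^{(T')}=Q\bar x_t^{(T')}+A^\top p_{t+1}^{(T')}$. In reversed time, its first difference is the output of a causal filter with transfer function $(z-1)(zI-A^\top)^{-1}$. Assumption 3 and (6) give
$$\sum_{t\ge L}\big\|p_t^{(T')}-p_{t+1}^{(T')}\big\|^2\le\kappa q^2\|\bar w^{(T')}-\bar w^{(L)}\|^2\le\kappa q^2E_j.$$
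Also, $\sum_{T=L}^{4L-1}\|y_T\|^2\le3E_j$. By Cauchy–Schwarz, the average of (9) over $T$ is at most $2\sqrt{3\kappa}\,qdE_j/L$.

It remains to include the tails $w^{(T)}-\bar w^{(T)}=S^T(F(y_T),0)$, and likewise for $T'$. By (4), their average contribution is at most $C\mu dE_j/L$. Convexity of the squared norm completes the proof. $\square$

**Proposition 1.** Let $d_j$ be positive integers with $d_{j+1}\ge\frac54d_j$. The trajectory $w=\pi_0+\sum_{j\ge1}S^{d_j}\Delta_j$ satisfies
$$\|w-w^*\|^2\le Cq\sum_jd_j2^{-j}E_j.\tag{10}$$

*Proof.* Write Lemma 3 as $\|(S^d-I)\Delta_j\|^2\le d\rho_j^2$, and put $h_j=(S^{d_j}-I)\Delta_j$. Since $\pi_j\to w^*$ at each time, $w-w^*=\sum_jh_j$ at each time.

For $l\ge0$, consider the frequency band $\Omega_l=\{\pi2^{-l-1}<|\omega|\le\pi2^{-l}\}$. On this band, $|e^{-i2^l\omega}-1|\ge1$. The Fourier transform $\hat h_j$ equals that of $(S^{2^l}-I)\Delta_j$ multiplied by $(e^{-id_j\omega}-1)/(e^{-i2^l\omega}-1)$. Thus, with normalized Lebesgue measure,
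$$\|\hat h_j\|_{L^2(\Omega_l)}\le\min\{2,\pi d_j2^{-l}\}2^{l/2}\rho_j\le\pi\min\Big\{\frac{2^l}{d_j},\frac{d_j}{2^l}\Big\}^{1/2}\sqrt{d_j}\,\rho_j.$$
Because $d_j$ grows geometrically, the coefficients of $\sqrt{d_j}\rho_j$ have uniformly bounded sums over $j$ and over $l$. Schur's test gives $\|\sum_jh_j\|^2\le C\sum_jd_j\rho_j^2$ for finite sums. Fatou's lemma gives (10). $\square$

This proposition bounds the price of late information. The cost associated with the time scale $2^j$ is charged in proportion to $q$ and to the relative delay $d_j/2^j$.

### B. Construction of the Plans from Data

Only one trajectory is available, so each probe must be separated from the disturbance and from the control being applied. We normalize $\|x_0\|=1$.

Consider a time slot of length $\ell=C_0k$, with local time $t=0,\dots,\ell$. Here $C_0$ is a large integer constant. We *smooth* the scheduled input on this slot by projecting each channel orthogonally onto
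$$\cos\big(\pi r(t+\tfrac12)/\ell\big),\qquad r=0,\dots,k-1.$$
With $z$ acting as the forward shift, the smoothed input is annihilated by
$$g(z)=(z-1)\prod_{r=1}^{k-1}(z-e^{i\pi r/\ell})(z-e^{-i\pi r/\ell}).$$
Put $N=\ell-3k+1$ and $\chi(z)=(z-\frac12)^Ng(z)$, so that $\deg\chi=\ell-k$.

In round $j$, the *probe* for channel $i$ is the four-step signal $2^{-j}(1,-3,3,-1)e_i$, added from local time $s_0=\ell-k-1$. Its state response after $t$ steps is $2^{-j}\Gamma_tBe_i$, where $\Gamma_t=A^{t-4}(A-I)^3$ for $t\ge4$. Assumption 4 gives
$$\sum_t\|\Gamma_t\|\le C,\qquad\sum_t\|A^t(I-A)y\|^2\le\|y\|^2.\tag{11}$$
For the first bound, von Neumann's inequality applied to $2A-I$ gives
$$\|A^t(I-A)^3\|\le\max_\theta|\cos\theta|^t|\sin\theta|^3\le C(t+1)^{-3/2}.$$
The second follows by telescoping $\|(I-A)y\|^2+\|Ay\|^2\le\|y\|^2$, a consequence of the parallelogram law.

The estimates are formed as follows.

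1. Extend the measured states at local times $0,\dots,s_0$ by the recursion $\chi(z)\hat x=0$.
2. Take three successive cumulative sums of $2^j(x_{s_0+t}-\hat x_{s_0+t})$, $1\le t\le k+1$. These estimate $A^sBe_i$ for $0\le s\le k$.
3. After all channels are probed, estimate $A^sx_0$ for $s\le k$ by subtracting the estimated input response from the first states of the whole record.

For undirected networks, these estimates extend much further. If $\xi$ is a sum of $t$ independent random signs and $\mathsf T_r$ is the $r$-th Chebyshev polynomial, then $\lambda^t=\mathbb E\,\mathsf T_{|\xi|}(\lambda)$. Dropping the terms with $|\xi|>k$ gives a polynomial $\psi_{t,k}$ of degree at most $k$ with [13]
$$\max_{|\lambda|\le1,\ \lambda\in\mathbb R}|\lambda^t-\psi_{t,k}(\lambda)|\le2e^{-k^2/(2t)}.\tag{12}$$
The moduli of its coefficients sum to at most $3^k$.

### C. Delayed Replay of Finite-Horizon Plans

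Let $\nu_j$ be the input component of $\pi_j$.

---

**Algorithm 1:** Delayed replay

**Initialization:** Set $k_j=2^{j+1}$ in *general mode*, or $k_j=\lceil5\sqrt{j2^j}\rceil$ in *undirected mode*. Set $\ell_j=C_0k_j$, $d_0=0$ and $d_j=d_{j-1}+(m+1)\ell_j$. Set $\hat\nu_0$ and the input schedule to zero.

For $j=1,2,\dots$, divide $[d_{j-1},d_j)$ into slots $0,\dots,m$ of length $\ell_j$.

**Online Data Collection:**

1. In slot 0, apply the schedule.
2. In slot $i\ge1$, apply the smoothed schedule and the probe for channel $i$.

**Preconditioning:**

3. Estimate $A^sB$ and $A^sx_0$ for $s\le k_j$. In undirected mode, extend the estimates to $s<2^{j+1}$ using $\psi_{s,k_j}$.

**Policy Improvement:**

4. Compute the plan input $\hat\nu_j$ from these estimates.
5. Add $S^{d_j}(\hat\nu_j-\hat\nu_{j-1})$ to the schedule.

---

The algorithm does not use $q$. In both modes, $k_j\ge j$, $d_{j+1}\ge\frac54d_j$ and $d_j\le Cmk_j\le Cm2^j$.

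**Lemma 4.** Under Assumptions 2 and 4, if $C_0$ is large enough in terms of $\kappa$, then $\|\hat\nu_j-\nu_j\|_1\le\kappa2^{-j}$ for all $j$.

*Proof.* We use induction on $j$, and write $k=k_j$ and $\ell=\ell_j$. The constants in this proof do not depend on $C_0$.

Since $J_T\le\kappa T$, we have $\|\nu_i\|_1\le C2^i$. Smoothing multiplies the $\ell^1$ norm on a slot by at most $\sqrt\ell$. Hence all non-probe inputs through round $j$ have total $\ell^1$ norm at most $C\sqrt\ell\,2^j$. By (11), the state at the start of the round has norm at most $C\sqrt\ell\,2^j$.

Let $X_t$ be the matrix whose $i$-th column is the state at local time $t$ of slot $i$, had that slot's probe been omitted. Put $\Xi=(g(z)X)_0$. We claim that
$$\|\Xi\|\le C4^k\sqrt\ell\,2^j.\tag{13}$$
To see this, split the state as $x'+x''$, where $x''$ is the response to the probes of the current round.

By (11), the first difference of $x'$ has $\ell^2$ norm at most $C\sqrt\ell\,2^j$ over the whole round. The coefficients of $g(z)/(z-1)$ have total modulus at most $4^k$. This bounds the contribution of $x'$ to $\Xi$, even in Frobenius norm.

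The contribution of $x''$ to $X_t$ is $2^{-j}\sum_{r\ge1}\Gamma_{r\ell+t-s_0}BV^r$, where $Ve_i=e_{i-1}$ and $Ve_1=0$. Its norm is at most $C$ by (11). The coefficients of $g$ also have total modulus at most $4^k$, so (13) follows.

Because $g$ annihilates the smoothed input, $(g(z)X)_t=A^t\Xi$ within the slot. Thus
$$\|(\chi(z)X)_t\|=\|(A-\tfrac12I)^NA^t\Xi\|\le2^{-N}\|\Xi\|,\qquad0\le t\le k.$$
The prediction error is the convolution of this residual with the Taylor coefficients of $\prod_\lambda(1-\lambda\zeta)^{-1}$, where $\lambda$ runs over the roots of $\chi$. Replacing each $\lambda$ by $|\lambda|$ and setting $\zeta=1/2$ shows that the first $k+1$ coefficients have total modulus at most $2^k4^k(4/3)^N$. The prediction error is therefore at most $8^k(2/3)^N\|\Xi\|$.

Forming the estimates of $A^sB$ multiplies this error by at most $2^j(k+1)^3$. Forming those of $A^sx_0$ multiplies it by at most a further $C(\sqrt\ell\,2^j+k)$. Since $j\le k$, all these errors are at most
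$$C\,C_0\,C^k(2/3)^{C_0k}\le3^{-k}8^{-j-2}$$
for large $C_0$. Together with (12), this shows that in either mode $A^sB$ and $A^sx_0$ are known within $\varepsilon=8^{-j-1}$ for all $s<2^{j+1}$.

Finally, the horizon-$T$ optimal input is $-(I+G^\top G)^{-1}G^\top f$. Here $G$ is block Toeplitz with blocks $Q^{1/2}A^sB$, and $f$ stacks the vectors $Q^{1/2}A^sx_0$. The matrix multiplying $f$ is a block of
$$\begin{bmatrix}I&G^\top\\-G&I\end{bmatrix}^{-1}.$$
This inverse has norm at most one for every $G$, and is therefore 1-Lipschitz in $G$. The input error in $\ell^1$ is thus at most $2\kappa T^2\varepsilon\le\kappa2^{-j}$. Averaging over $T$ completes the induction. $\square$

**Theorem 1.** Suppose Assumptions 1–4 hold and measurements are exact.

i) In general mode, Algorithm 1 satisfies $J\le Cmq\,J^*$.

ii) If the network is undirected, then in undirected mode it satisfies
$$J\le J^*+Cm\|x_0\|\sqrt{J^*\log\big(eJ^*/\|x_0\|^2\big)}.$$

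*Proof.* Let $\|x_0\|=1$ and $\Lambda=\sum_jd_j2^{-j}E_j$. By linearity, $w-w^*$ is the sum of four trajectories.

*Late application of the exact plans.* Its squared norm is at most $Cq\Lambda$ by Proposition 1.

*Plan errors.* They add the input $\sum_j(S^{d_j}-S^{d_{j+1}})(\hat\nu_j-\nu_j)$. By (4), a unit impulse followed $d$ steps later by its negative generates a trajectory of norm at most $C\sqrt{qd}$. By Lemma 4, the total norm is at most
$$C\sum_j2^{-j}\sqrt{qd_{j+1}}\le C\sqrt{mq}.$$

*Probes.* By (11) and Young's inequality, their trajectory has squared norm at most $C\sum_jm4^{-j}\le Cm$.

*Smoothing.* In general mode, each scheduled increment ends within slot 0, so smoothing changes nothing.

In undirected mode we take $q=2$. Let $\mathsf D$ be the $(\ell-1)\times\ell$ difference matrix on a slot. The discarded cosines are eigenvectors of $\mathsf D^\top\mathsf D$ with eigenvalues $4\sin^2(\pi r/2\ell)\ge4/C_0^2$. The part removed from the schedule $u^{\rm s}$ therefore equals $\mathsf D^\top b$ for some $b$ with $\|b\|\le C\|\mathsf Du^{\rm s}\|$.

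Joining the slots, the removed input is the first difference of a sequence of norm at most $C\|(S-I)u^{\rm s}\|$. By Assumption 3, its trajectory obeys a bound of the same form. Lemma 3 with $d=1$, Lemma 4 and Cauchy–Schwarz give
$$\|(S-I)u^{\rm s}\|\le C+C\sum_j\sqrt{2^{-j}E_j}\le C(1+\sqrt\Lambda).$$

Combining the four bounds with (7) gives $J-J^*\le Cq(m+\Lambda)$. In general mode, (8) gives $\Lambda\le CmJ^*$, which proves i). In undirected mode,
$$\Lambda\le Cm\sum_j\sqrt{j2^j}\,\min\{1,2^{-j}J^*\}\le Cm\sqrt{J^*\log(eJ^*)},$$
which proves ii). $\square$

For an undirected network, the cost ratio is therefore $O(m)$ on every transient. For fixed $m$, learning takes a vanishing fraction of the cost as $J^*/\|x_0\|^2$ grows.

## IV. Robustness Analysis

The prediction filter of Algorithm 1 needs more digits in every round. We now show that a bounded ratio can be achieved with a fixed precision. We drop Assumption 4 and allow arbitrary measurements $\tilde x_t$ with
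$$\|\tilde x_t-x_t\|\le\delta\|x_t\|.\tag{14}$$

Fix $k=\lceil C_1\log(2mq)\rceil$ for a large constant $C_1$, and put $\eta=2^{-k/3}$. In stage $j$, let
$$L=2^j,\qquad\gamma=1-1/L,\qquad\ell=kL,\qquad R_j=(I-\gamma A)^{-1}.$$
A *pulse of amplitude* $v$ is the input $\gamma^{\ell-1-s}v$ for $0\le s<\ell$. Its *area*, meaning its sum, is $(1-\gamma^\ell)Lv$. Its response after $s\le\ell$ steps is
$$\gamma^{\ell-s}(I-\gamma^sA^s)R_jBv.\tag{15}$$

---

**Algorithm 2:** Finite-precision control

**Initialization:** Set $H_0=I_m$ and $v_0=0$.

Stage $j=1,2,\dots$ has $m+1$ slots. Each consists of $(2\mu+1)k\ell$ steps of zero input followed by one pulse.

**Online Data Collection:**

1. In slot $i\le m$, let the pulse occupy $[t,\tau)$. Give it the amplitude $\alpha_iH_{j-1}^{-1/2}e_i$ and record $g_i$, where
$$\alpha_i=\frac{\eta}{mL}\sum_{s<t}\|\tilde x_s\|,\qquad g_i=\frac1{\alpha_i}\sum_{r=0}^k(-1)^r\binom kr\tilde x_{\tau-r\ell}.$$

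**Preconditioning:**

2. Set $G_j=[g_1,\dots,g_m]H_{j-1}^{1/2}$ and $H_j=I+G_j^\top G_j$.

**Policy Improvement:**

3. At the start $t$ of the last pulse, compute $f=\sum_{s<t}\gamma^s\tilde x_s$ and $\bar v=\sum_{s<t}\gamma^{s+1}u_s$.
4. Let $v_j$ minimize $\|f+G_j(v-\bar v)\|^2+\|v\|^2$.
5. Choose the last pulse so that all inputs since time zero sum to $v_j$.

---

Stage $j$ lasts $D2^j$ steps, where
$$D=(m+1)k\big((2\mu+1)k+1\big)\le Cmqk^2.$$
By time $t$, the algorithm has solved $O(\log t)$ least-squares problems, each with $m$ unknowns.

**Theorem 2.** Suppose Assumptions 1–3 hold, the bound $q$ is known, and $C_1$ is large enough. If (14) holds with $\delta\le4^{-k}$, and in particular if $\delta\le(2mq)^{-C}$, then Algorithm 2 satisfies
$$J\le Cmq^3\log^2(2mq)\,J^*.$$

*Proof.* Define
$$|v|_j^2=\|R_jBv\|^2+\|v\|^2,\qquad\phi_j(v)^2=\|R_j(x_0+Bv)\|^2+\|v\|^2.$$
The Neumann series and the identity $R_j^{-1}=(I-A)+2^{-j}A$ give
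$$\|R_j\|\le2^j,\qquad\|R_j(I-A)\|\le2,\qquad\|(R_{j+1}R_j^{-1})^{\pm1}\|\le2.\tag{16}$$
Let $\Theta_j=\sum_{t<2^j}(\|x_t^*\|+\|u_t^*\|)$. Let $Y_j$ be the sum of $\|x_t\|+\|u_t\|$ over the first $j$ stages, and put $Z_j=\Theta_j+\eta Y_j$.

*Step 1: accuracy of $G_j$.* We prove by induction that
$$\|(G_j-R_jB)v\|\le\eta|v|_j\quad\text{for all }v.\tag{17}$$
By (16) and the induction hypothesis, $\|H_{j-1}^{1/2}v\|$ and $|v|_j$ agree up to constant factors. For $j=1$, this follows from $\|B\|\le1$.

Consider a probe starting at $t$, and put $Y=\sum_{s<t}\|x_s\|$. State norms do not increase under zero input. They are therefore at most $Y/L$ after the first $\ell$ steps of the waiting period. By (3), the free response contributes at most
$$\|(I-A^\ell)A^{2\mu\ell}\|^k\,Y/L\le2^{-k}Y/L$$
to $\alpha_ig_i$. Measurement errors contribute at most $C2^k\delta Y/L$.

Since $\alpha_i\ge\eta Y/(2mL)$ and $\gamma^\ell\le e^{-k}$, (15) gives
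$$\|g_i-R_jBH_{j-1}^{-1/2}e_i\|\le Cm2^{-k}/\eta.$$
The left side of (17) is thus at most $Cm^{3/2}2^{-k}\eta^{-1}|v|_j$. This proves (17) when $C_1$ is large.

*Step 2: size of the corrections.* Choose $\tau<2^j$ to minimize $\|x_\tau^*\|$, and put $v^*=\sum_{s<\tau}u_s^*$. Summing (1) gives
$$x_0+Bv^*=x_\tau^*+(I-A)\sum_{s<\tau}x_s^*.$$
Hence $\phi_j(v^*)\le3\Theta_j$ by (16).

Summing the actual trajectory with the weights $\gamma^s$ gives
$$\sum_{s<t}\gamma^sx_s=R_j(x_0+B\bar v-\gamma^tx_t).$$
At the start of the last pulse, $\|x_t\|\le Y_j/L$ and $\gamma^t\le e^{-k}$. Therefore
$$\|f-R_j(x_0+B\bar v)\|\le\eta Y_j,\qquad\phi_j(\bar v)\le3Y_j.$$
By (17), the square root of the objective minimized by $v_j$ differs from $\phi_j(v)$ by at most
$$\eta Y_j+\eta|v-\bar v|_j\le\eta\phi_j(v)+4\eta Y_j.$$
Comparison with $v^*$ gives $\phi_j(v_j)\le CZ_j$. This bound also holds for $j=0$.

It follows from (16) that $|v_j-v_{j-1}|_j\le CZ_j$. Each probe has an area $a$ with $|a|_j\le C\eta Y_j/m$. The areas of all pulses in stage $j$ consequently satisfy
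$$\sum_a|a|_j\le CZ_j.\tag{18}$$

*Step 3: size of the state.* We show that, for $t$ in stage $j$,
$$\|x_t\|+\|u_t\|\le C\mu2^{-j}\sum_{i\le j}Z_i.\tag{19}$$
By (15) and (18), the pulses of stages $j-1$ and $j$ contribute at most $C2^{-j}Z_j$. Together with $\|x_0\|\le\Theta_1$, this settles $j=1$.

For $j\ge2$, we have $t\ge D2^{j-1}$. Replace the response to each older pulse of area $a$ by $A^tBa$. Adding the free response then gives $A^t(x_0+Bv_{j-2})$, whose norm is at most
$$(\mu/t+2^{2-j})\,\phi_{j-2}(v_{j-2})\le C2^{-j}Z_j.$$

A pulse of stage $i\le j-2$ ends at a time $\tau\le\min\{t/2,D2^{i+1}\}$. Its replacement error is a convex combination of the vectors
$$A^{t-s}(I-A^s)\big((I-A)+2^{-i}A\big)R_iBa,\qquad1\le s\le\tau.$$
Split $A^{t-s}$ into two nearly equal powers and apply (3) to each. The error is at most
$$\frac{4\mu\tau}t\Big(\frac{4\mu}t+2^{-i}\Big)|a|_i\le C\mu2^{-j}|a|_i.$$
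Summing with (18) proves (19).

*Step 4: total cost.* Young's inequality with the kernel $2^{-(j-i)/2}$ gives, for any nonnegative $b_i$,
$$\sum_{j\le r}2^{-j}\Big(\sum_{i\le j}b_i\Big)^2\le C\sum_{j\le r}2^{-j}b_j^2.\tag{20}$$
Let $J^{[r]}$ be the cost of the first $r$ stages. Applying (20) and Cauchy–Schwarz to the increments of $\Theta_j$ and $Y_j$ gives
$$\sum_{j\le r}2^{-j}\Theta_j^2\le CJ^*,\qquad\sum_{j\le r}2^{-j}Y_j^2\le CDJ^{[r]}.$$
By (19) and (20),
$$J^{[r]}\le C\mu^2D\sum_{j\le r}2^{-j}Z_j^2\le C\mu^2DJ^*+C\mu^2D^2\eta^2J^{[r]}.$$
For large $C_1$, the last coefficient is at most $1/2$. Since $J^{[r]}$ is finite, we can absorb that term and let $r\to\infty$. $\square$

Neither the required precision nor the cost ratio depends on $n$ or on the slowest mode.

## V. Extension to Semi-Stable Systems

Assumptions 2–4 already allow the eigenvalue one. In consensus problems, however, the cost ignores the corresponding eigenvector $v$, so $Q$ is singular. As in [1], we take $v$ to be known.

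**Proposition 2.**

i) Suppose $Av=v$, $Qv=0$, and $I\preceq Q\preceq\kappa I$ on $v^\perp$. Then Theorems 1 and 2 hold with the state replaced throughout by its orthogonal projection onto $v^\perp$.

ii) Let $A=I-\mathcal L$, where $\mathcal L$ is a nonnegative combination of Laplacians of directed cycles of length at most $r$, with $r\ge2$. If the diagonal entries of $\mathcal L$ are at most $1/2$, then $\|A\|\le1$ and Assumptions 3 and 4 hold with $q=r+1$.

*Proof.* i) Since $A$ is a contraction, $Av=v$ implies $A^\top v=v$. The projection therefore commutes with $A$. The projected system has the same cost and inherits the assumptions.

ii) The matrix $2A-I$ is doubly stochastic, which gives Assumption 4 and $\|A\|\le1$. For a unit vector $y\in\mathbb C^n$, put $\lambda=y^*\mathcal Ly$. A cycle Laplacian is normal, and its nonzero eigenvalues have arguments of modulus at most $\pi/2-\pi/r$. Hence $\operatorname{Re}\lambda\ge2|\lambda|/r$.

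Also, $|1-2\lambda|\le1$ gives $|\lambda|^2\le\operatorname{Re}\lambda$. Therefore $1-|1-\lambda|\ge\frac12\operatorname{Re}\lambda\ge|\lambda|/r$. For $|z|>1$, it follows that
$$|z-1|\le(1+r)|z-1+\lambda|\le(1+r)\|(zI-A)y\|.\qquad\square$$

The results thus cover directed networks of any size whose flows decompose into short cycles.

As an illustration, consider an undirected network with eigenvalue $1-1/\tau$ on the all-ones vector $\mathbf 1$, where $\tau\ge n$, and with all other eigenvalues at most $1/2$. Let $B=e_1$, $Q=I$ and $x_0=\mathbf 1/\sqrt n$. A constant input of size at most one cancels the slow mode in $\lceil\sqrt n\rceil$ steps, so $J^*=O(\sqrt n)$. Applying no control costs at least $\tau/2$, and waiting for $n$ samples costs $\Omega(n)$. Algorithm 1 costs $J^*+O(n^{1/4}\sqrt{\log n})$.

## VI. Worst-Case Networks

The following bounds hold for $Q=I$ and exact measurements. All the networks constructed are asymptotically stable.

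**Theorem 3.** For every controller satisfying Assumption 1, possibly randomized, the following statements hold.

i) For all $m\ge1$ and $q\ge2$, some network satisfying Assumptions 2 and 3 has $\mathbb EJ\ge cmqJ^*$. It satisfies Assumption 4 if $q\le4m$, and it is undirected if $q=2$.

ii) For all large $q$, some single-input network satisfying Assumptions 2–4 has $\mathbb EJ\ge cqJ^*$. It is a leaky directed consensus network, meaning that $A$ is nonnegative with row and column sums at most one.

iii) For all large $M$, some undirected single-input network satisfying Assumption 2 has $\|x_0\|=1$, $J^*\le M$ and $\mathbb EJ\ge J^*+c\sqrt M$.

Statement ii) extends to every $m$ by adding zero columns to $B$. We prove the three statements in turn.

### A. Case 1: All-Pass Cascade

Put $r=\max\{1,\lfloor q/4\rfloor\}$, $a=m/(m+1)$ and $\rho=1-1/r$. Let $V$ be $\rho$ times the $r\times r$ lower shift matrix, and put
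$$A_0=(aI+V)(I+aV)^{-1}.$$
The map $\zeta\mapsto(a+\zeta)/(1+a\zeta)$ preserves the unit disc. When $\rho\le a$, it sends $\{|\zeta|\le\rho\}$ into the disc with diameter $[0,1]$. By von Neumann's inequality, $\|A_0\|\le1$, and Assumption 4 holds when $q\le4m$.

With the all-pass function $\theta(z)=(1-az)/(z-a)$, we have
$$(zI-A_0)^{-1}=\frac1{z-a}(I+aV)(I-\theta V)^{-1}.\tag{21}$$
The resonance peak is therefore at most $4r$, and at most 2 when $r=1$.

Draw a uniformly random $m\times m$ orthogonal matrix $U$, fix a unit vector $b\in\mathbb R^m$, and set
$$A=A_0\otimes I_m,\qquad B=(A_0e_1)\otimes U,\qquad x_0=e_1\otimes b.$$
The input $u_0=-U^\top b$ gives $x_1=0$, so $J^*\le2$.

For an arbitrary controller, put $\tilde u_0=b+Uu_0$ and $\tilde u_t=Uu_t$ for $t\ge1$. By (21), the transfer function from $\tilde u$ to the first block of the state is $a/(z-a)$. The transfer function to block $i\ge2$ is $\rho^{i-1}\theta^{i-2}(1-a^2)z/(z-a)^2$. Since $\theta$ preserves energy and $\rho^{i-1}\ge1/e$,
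$$J\ge\sum_t\Big\|\sum_{s\le t}a^{t-s+1}\tilde u_s\Big\|^2+\frac{r-1}{e^2}\sum_t\Big\|(1-a^2)\sum_{s\le t}(t-s+1)a^{t-s}\tilde u_s\Big\|^2.\tag{22}$$

Orthonormalize the first $m$ inputs in order, padding when necessary, to obtain $g_0,\dots,g_{m-1}$. The controller sees $U$ only through its action on past inputs. Conditionally on the past, $Ug_t$ is therefore uniform on the unit sphere orthogonal to $Ug_0,\dots,Ug_{t-1}$.

Project onto this orthogonal complement, and use that $Ug_t$ has conditional mean zero. For $t<m$ and deterministic scalars $\beta,c_s$, we obtain
$$\mathbb E\Big\|\beta b+\sum_{s\le t}c_sUu_s\Big\|^2\ge\beta^2(1-t/m).$$
Substitute this into (22), using $a^m\ge1/e$ and $1-a^2\ge1/(m+1)$. The result is $\mathbb EJ\ge cmr$. Some fixed $U$ attains this bound, which proves i). $\square$

### B. Case 2: Directed Consensus Network

Take three directed feeder chains, labelled $0,+,-$, of $10N$ nodes each. Add a directed trunk chain of $N^2$ nodes. Links within chains have weight one. For an unknown, uniformly random sign $\sigma$, connect the last nodes of feeders $0$ and $\sigma$ to the first trunk node, each with weight $1/2$.

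Let $W$ be the resulting weight matrix and put $A=(I+W)/2$. Its row and column sums are at most one, and so are those of $W$. Hence Assumption 4 holds. For $|z|=1$,
$$|2z-1|^2=1+2|z-1|^2.\tag{23}$$
Since $W^{11N^2}=0$, the Neumann series gives
$$\|(z-1)(zI-A)^{-1}\|\le\min\{22N^2|z-1|,\,4/|z-1|\}\le10N.$$
By the maximum principle, Assumption 3 holds with $N=\lfloor q/10\rfloor$.

Let $A_{\rm f}$ be the block of $A$ on one feeder. Let $b$ equal $N^{-1/2}$ on its first $N$ nodes and zero elsewhere. Put $x_0=b$ on feeder 0, and let $B$ equal $\pm A_{\rm f}b/2$ on feeders $\pm$.

The input $u_0=-2\sigma$ cancels all flow into the trunk. In a feeder, mass advances one node per step with probability $1/2$, so its mean residence time is at most $20N$. Consequently,
$$J^*\le4+3\sum_t\|A_{\rm f}^tb\|_\infty\|A_{\rm f}^tb\|_1\le4+60N,$$
where these two norms are the maximum and the sum of the entries.

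Now consider any controller. Let $y_t$ be the sum of the last entries of feeders $0$ and $\sigma$. The transfer function from $y$ to trunk node $i$ is $\frac12(2z-1)^{-i}$. Put $a=1-1/N$. By (23),
$$\sum_{i=1}^{N^2}|2z-1|^{-2i}\ge\frac1{N^{-2}+2|z-1|^2}\ge\frac1{4|z-a|^2}.$$
Parseval's identity gives
$$J\ge\frac1{16}\sum_t\zeta_t^2,\qquad\zeta_t=\sum_{s\le t}a^{t-s}y_s.$$
For $22N\le t\le24N$, the quantity $\zeta_t$ has three parts.

1. At least half of the initial mass has reached the last node of feeder 0. It contributes a deterministic amount of at least $c\sqrt N$.
2. The states up to time $9N$ do not depend on $\sigma$. The inputs up to that time contribute $\sigma$ times a quantity independent of $\sigma$.
3. Mass injected later must advance at least $9N-1$ nodes in at most $15N$ steps. By Hoeffding's inequality, its contribution has modulus at most $CN^2e^{-cN}\sqrt J$.

Averaging over $\sigma$ and summing over these times gives
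$$\mathbb EJ+CN^5e^{-2cN}\,\mathbb EJ\ge cN^2.$$
For large $N$, one of the two networks has $\mathbb EJ\ge cN^2\ge cqJ^*$. This proves ii). $\square$

### C. Case 3: Undirected Path

For $r\in\{3N,6N\}$, let $\mathcal L_r$ be the tridiagonal matrix with entries $(-1,2,-1)$ and order $r-1$. Put $A=I-\mathcal L_r/4$, padding the smaller matrix with a zero block. Let $b$ equal $N^{-1/2}$ on the first $N$ nodes and zero elsewhere. Set $x_0=b$ and $B=\varepsilon N^{-2}b$, for a small constant $\varepsilon$.

Both networks have $\sum_t\|A^t\|\le36N^2$, so $J^*\le36N^2$. Their optimal inputs satisfy
$$u_t^*=-\sum_{s\ge0}B^\top A^sx_{t+1+s}^*.$$
It follows that
$$\sup_t|u_t^*|\le36\varepsilon\sup_t\|x_t^*\|,\qquad\sup_t\|x_t^*-A^tb\|\le36\varepsilon\sup_t|u_t^*|.$$
Hence $x_t^*=A^tb+O(\varepsilon^2)$ uniformly in $t$. For $0\le\lambda<1$, we also have
$$\Big|\frac{\lambda^{t+1}}{1-\lambda^2}-\frac1{2(1-\lambda)}\Big|\le t+1.$$
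For $t<N$, these estimates give
$$u_t^*=-\frac{\varepsilon}{2N^2}\,b^\top(I-A)^{-1}b+O(\varepsilon^3+\varepsilon/N).$$

The relevant entries of $(I-A)^{-1}$ are $4(\min\{i,j\}-ij/r)$. The two values of $b^\top(I-A)^{-1}b$ therefore differ by at least $N^2/6$. For small $\varepsilon$ and large $N$, the two optimal inputs differ by at least $\varepsilon/24$ at every $t<N$.

A signal travels at most one node per step, so no controller can distinguish the two networks during this period. By (7), one of them has
$$\mathbb EJ-J^*\ge N(\varepsilon/48)^2.$$
Taking $N=\lfloor\sqrt M/6\rfloor$ proves iii). $\square$

## VII. Conclusion

We showed that an unknown contractive network can be controlled during a single transient at a cost ratio independent of its size and of its slowest time constant, provided that its resonance peak is bounded. For undirected networks with exact measurements, the optimal ratio is of order $m$. For fixed $m$ and a unit disturbance, their optimal excess cost is of order $\sqrt{J^*}$, up to a factor $\sqrt{\log(e J^*)}$. The question raised by the experiment in [1] thus has a positive answer for well-damped networks and a negative one for arbitrary stable networks.

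Several restrictions remain. We treat one disturbance and relative sensor errors, and do not cover persistent noise or an absolute noise floor. The constants depend on the condition number of $Q$ and have not been optimized, and the algorithms have not been tested numerically. Under fast sampling, the sharp joint dependence on $m$ and $q$ is open when $1\ll m\ll q$. With finite precision, a factor $q^2\log^2(2mq)$ separates the upper and lower bounds.
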